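# A square-root law for distributed loss-based multicast tree inference

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The receivers of a multicast session can discover their routing tree by comparing the packets they have lost, but the comparison must travel over the network that is being measured. With $n$ receivers and $T$ probes, centralized algorithms put $nT$ bits on one link. Datta's distributed algorithm brings the traffic at the source down to about $n+T$, and contact between the source and every receiver has appeared unavoidable. We show that it can be avoided, and we determine the true cost. In a tree of bounded degree, receivers that start without knowing each other can infer the exact topology while every link carries $\tilde O(\sqrt n+T)$ bits. For arbitrary degrees, $\tilde O(T\sqrt n)$ bits suffice. We also prove lower bounds that hold for all protocols and any number of probes. On every tree some link must carry $\Omega(\sqrt{n\log n})$ bits, even if each receiver is told the tree and its own position in it. Resolving links of loss rate $\epsilon$ requires $\Omega(\epsilon^{-2})$ bits on some link. Thus the optimal congestion for bounded degree is $\tilde\Theta(\sqrt n+\epsilon^{-2})$. It follows that loss measurements reduce the congestion of collecting feedback from all receivers from about $n$ to about $\sqrt n$, and that no other measurement of a receiver's position does better.

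## 1 Introduction

Reliable multicast protocols repair losses locally and aggregate acknowledgments, so that a large group does not overwhelm any single link. For this, the receivers have to be organized along the multicast tree. Routers do not reveal the tree, but it can be inferred from correlations between the losses seen by different receivers.

There is a circularity here. The tree is wanted in order to prevent an implosion of feedback, and the usual way to infer it is to send the loss record of every receiver to one host. Spreading the computation over the receivers does not obviously help. A receiver does not know whom to talk to, and a conversation with an arbitrary partner is likely to cross the links near the root.

In this paper we ask how many bits the busiest link must carry before the receivers have found their tree.

### 1.1 Previous work

Loss-based tree inference was proposed by Ratnasamy and McCanne [15]. Duffield, Horowitz, Lo Presti and Towsley [7] proved the consistency of several estimators, and Ni and Tatikonda [12] analyzed distance-based ones. These analyses assume that the data have been gathered in one place. The volume of the reports is a recognized practical obstacle, which has been handled by thinning them [3].

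The closest work is that of Datta [6], who gives a top-down algorithm with $T=O(\epsilon^{-2}\log(n/\delta))$ probes, where $\epsilon$ is the smallest link loss rate and $\delta$ is the failure probability. Its distributed version sends $\Theta(n+T)$ traffic to the source. That paper suggests that the source needs to hear from all receivers, because nobody knows the receivers in advance. It does not bound the traffic on other links or give lower bounds on communication.

Practical schemes for grouping receivers by location use loss patterns [16], routes [11], or delays to landmarks [14]. Our cost measure is close to the *link stress* of [4], applied to the traffic that builds the overlay. We know of no sublinear bound on this traffic for exact inference, and of no matching lower bound. Theoretical work on overlay construction, such as [2], starts from a connected graph of acquaintances and does not charge for the links underneath.

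We borrow several ideas. Sets of about $\sqrt n$ landmarks are familiar from compact routing [17], and nested random samples from computational geometry [5]. Locating a leaf by separators goes back to Pearl and Tarsi [13]; see [1] for parallel reconstruction in a query model. Depth-first orders were used for tomography in [8]. Our $\epsilon^{-2}$ bound is a reduction to an inequality of Hadar, Liu, Polyanskiy and Shayevitz [9].

### 1.2 Our contributions

As in [6], suppose that every receiver gets a constant fraction of the probes. Both of our algorithms use the same order of probes as [6].

**Sublinear congestion on every tree:** Algorithm LM infers a tree of arbitrary degrees in $O(\log^2 n)$ rounds with $\tilde O(T\sqrt n)$ bits on every link (Theorem 8).

**An additive bound for bounded degree:** Algorithm SG needs only $\tilde O(\sqrt n+T)$ bits on every link (Theorem 10). Discovering a link can take $\epsilon^{-2}$ bits. We show that, once discovered, the link has a *signature* of polylogarithmic length, by which all but a few of the receivers being inserted below it can recognize it.

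**Matching lower bounds:** Congestion $\Omega(\sqrt{n\log n})$ is necessary on every individual tree, even if links between routers are free. For bounded degree it is necessary even if the set of addresses is public (Theorem 4). A further $\Omega(\epsilon^{-2})$ is necessary in the worst case (Theorem 6). The bounds allow arbitrary coding, interaction and signalling by silence. So, up to logarithmic factors, SG is optimal for bounded degree, and LM is optimal on every tree when $\epsilon\ge 1/\mathrm{polylog}\,n$.

**The value of tomography:** Suppose the source wants the parity of one bit from each receiver of a bounded-degree tree. Without measurements this requires congestion $\Omega(n\log n)$. With loss measurements and $\epsilon\ge n^{-1/4}$, the optimum is $\tilde\Theta(\sqrt n)$, including the cost of inference (Corollary 11).

## 2 Our model and problem description

**The network model.** The logical multicast tree $G$ is rooted at the source $s$, which has one child. The $n$ leaves are the receivers. Every other vertex is a *router* with between $2$ and $\Delta$ children. The source and the receivers are the *hosts*, and the link at a host is its *access link*.

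We write $D(v)$ for the set of receivers at or below $v$, and $x\wedge y$ for the lowest common ancestor of $x$ and $y$. For a set $U$ of receivers, $G[U]$ is the tree on $s$, $U$ and the vertices $x\wedge y$ with $x,y\in U$, with ancestry as in $G$.

**The packet loss model.** The source multicasts $T$ probes. Link $e$ passes a probe with probability $p_e$, independently over links and probes. Let $A(v)$ be the product of the $p_e$ on the path from $s$ to $v$, and let $\alpha(x,y)=A(x\wedge y)$. The *transcript* $X_x\in\{0,1\}^T$ shows which probes reached $x$. We call $G$ an *$(\epsilon,q)$-tree* if $p_e\le1-\epsilon$ for every link and $A(x)\ge q$ for every receiver. These assumptions, with $q$ constant, are made in [6].

**The communication model.** Hosts have distinct $\lambda$-bit addresses, where $\log_2n\le\lambda=O(\log n)$. Initially a host knows its own address and transcript, the address of the source, and the parameters $n,\Delta,\epsilon,q,\delta$.

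A protocol runs for a fixed number of synchronous rounds. In each round a host may send any number of control packets, which arrive at the end of the round. A *unicast* follows the path in $G$ to the host with a given address. If the address is unused, the packet is discarded after the sender's access link. A *multicast* crosses every link and reaches every host. Routers only forward packets. A packet consists of a self-delimiting payload and a fixed-width header giving the sender, the destination and the round.

The *load* of a link is the total length of the control packets that cross it, and the *congestion* is the largest load. We take control packets to be reliable. If they were lost like probes, each path would pass them with probability at least $q^2$, and our algorithms could simply repeat them.

### 2.1 What a distributed algorithm must output

No host can receive all $n$ addresses with sublinear congestion, so the output must be distributed. An ordering $x_1,\dots,x_n$ of the receivers is *depth-first* if every set $D(v)$ is an interval in it. A protocol *threads* $G$ if, for some depth-first ordering, $x_n$ outputs "last" and every other $x_i$ outputs

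* the address of its successor $x_{i+1}$, and
* an estimate of $\alpha(x_i,x_{i+1})$ that is correct within a factor $e^{\epsilon/8}$.

**Observation 1** *A threading of an $(\epsilon,q)$-tree determines its topology. The paths between consecutive receivers cross each link at most twice.*

To see this, consider the consecutive pairs inside $D(v)$. Pairs that straddle two children of $v$ have $\alpha=A(v)$, and all others have $\alpha\le e^{-\epsilon}A(v)$. So the estimates show where to cut $D(v)$ into its children. The link into $v$ is crossed only at the two ends of the interval $D(v)$.

### 2.2 Reliability and notation

A protocol *succeeds with congestion $B$ and probability $1-\delta$* if, for every assignment of addresses, with at least that probability its output is correct and its congestion is at most $B$. We assume $\epsilon\le1/2$ and $\delta\le1/3$. Our algorithms use

$$T=\Big\lceil \frac{c_1}{q^2\epsilon^2}\ln\frac n\delta\Big\rceil,\quad K=\Big\lceil \frac{c_2}{q}\ln\frac n\delta\Big\rceil,\quad L=\Big\lceil c_2\ln\frac{nT}\delta\Big\rceil,\quad H=\Big\lceil \frac Lq\Big\rceil .$$

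Here $c_2$ is a large absolute constant and $c_1$ is a much larger one. The notation $\tilde O$ hides factors polynomial in $L$ and $1/q$.

## 3 Distributed topology inference of multicast trees

Let $F_x$ be the fraction of probes that reach $x$, and $F_{xy}$ the fraction that reach both $x$ and $y$. We use the standard estimate $\hat\alpha(x,y)=F_xF_y/F_{xy}$ [15, 7, 6]. The next lemma is proved in the Appendix.

**Lemma 1** *With probability at least $1-\delta/4$, every $\hat\alpha(x,y)$ is within a factor $e^{\epsilon/8}$ of $\alpha(x,y)$. In that case, for every set $U$ of receivers, $G[U]$ can be computed from the transcripts of $U$.*

If $n\le16L^2$, all receivers can multicast their transcripts with congestion $\tilde O(T)$. We therefore assume $n>16L^2$.

**Samples.** Choose an even $J$ such that $N=2^J$ satisfies $n\le N<4n$, and let $k=\sqrt N$. Each receiver draws an independent uniform *rank* in $\{1,\dots,N\}$. Its *record* consists of its address, rank and transcript. Let $S_j$ be the set of receivers of rank at most $2^j$, let $G_j=G[S_j]$, and let $V_j$ be the vertex set of $G_j$. Thus $G_J=G$. We abbreviate the index $J/2$ by $*$ and call the members of $S_*$ *landmarks*.

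**Pieces.** Suppose $S_j\neq\emptyset$. Cutting $G$ at the vertices of $V_j$ divides its links into *$j$-pieces* of two kinds.

* Each edge $(u,v)$ of $G_j$ has an *edge piece*. It consists of the path from $u$ to $v$ and all subtrees hanging from the interior of that path. Its receivers are $D(w)\setminus D(v)$, where $w$ is the child of $u$ in $G$ on the way to $v$.
* A *pendant piece* at a router $u\in V_j$ consists of a link $(u,w)$ with $D(w)\cap S_j=\emptyset$ and the subtree below it. Its receivers are $D(w)$.

Every receiver outside $S_j$ belongs to exactly one $j$-piece.

**Keepers.** Order the receivers by rank, breaking ties by address. Let $f(v)$ be the first receiver of $D(v)$. The *keeper* $h(v)$ of a router $v$ is the second of the receivers $f(c)$, as $c$ ranges over the children of $v$ in $G$. A host is its own keeper. Let $P(v)$ be the path from $v$ to $h(v)$.

**Lemma 2** *A router $v$ belongs to $V_j$ if and only if $h(v)\in S_j$. No link lies on two of the paths $P(v)$.*

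**Proof:** Both conditions in the first claim say that at least two children of $v$ have descendants in $S_j$. For the second claim, let the link into $b$ lie on $P(v)$. Then $f(b)=h(v)$, and $v$ is the lowest ancestor of $b$ with $f(v)\ne f(b)$. So the link determines $v$. ■

### 3.1 An algorithm for arbitrary degrees

Algorithm LM publishes the landmark tree $G_*$ and then collects each $*$-piece at one host. The difficulty is that a router may have almost $n$ pendant pieces, which the landmarks cannot tell apart. Step 3 spreads the necessary comparisons over the pieces themselves.

1. The landmarks multicast their records, and every host computes $G_*$ and its keepers. For each edge $(u,v)$ of $G_*$, the host $h(v)$ acts as an *agent of $u$*. Let $d(u)$ be the number of these agents, and let $C(u)$ be the set of receivers in the pendant $*$-pieces at $u$. By computing $G[S_*\cup\{x\}]$, every other receiver $x$ identifies its edge piece or its set $C(u)$.

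2. A receiver in the edge piece of $(u,v)$ sends its record to $h(v)$. A receiver in $C(u)$ sends its record to a uniformly random agent of $u$. The records from $C(u)$ that an agent receives form its *block*. Initially they are all *open*.

3. The *slot* of a receiver of rank $r$ is $\lceil r/k\rceil\in\{1,\dots,k\}$. For $i=1,\dots,J/2$, all routers $u\in V_*$ are processed in parallel, as follows. Let $U$ be the set of open receivers of $C(u)$. For each slot $a\in(2^{i-1},2^i]$, the *team* $W_a$ consists of the members of $U$ with slot $a$. Its *captain* is agent number $a \bmod d(u)$.

   a. Each agent tells the other agents of $u$ how many open records it holds. It sends the records of team members to their captains.

   b. The captain of each nonempty team assigns the $d(u)$ blocks to members of the team, always choosing a member with the fewest open records assigned so far. It tells each agent which member has its block. It also arranges the team in a balanced binary tree, tells each member its children, and passes all the records of the team down this tree.

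   c. Each agent likewise arranges the members assigned to its block, one from each nonempty team, in a balanced binary tree. It passes its open records down this tree.

   d. A member of $W_a$ tests, for each block record $x$ it holds and each $y\in W_a$, whether $x\wedge y$ is strictly below $u$. This says that $x$ and $y$ share a piece, and it can be decided with the help of the landmark records. For every $x$, the first matching $y$ in the rank order is found by taking minima up the tree of step (c).

   e. The agent forwards each matched record $x$ to its $y$, and closes it.

4. The first receiver of each pendant piece now holds all records of the piece. It orders the piece depth-first, tells each member its successor, and reports the two ends of the list to its own agent. The agent $h(v)$ of $u$ joins the lists reported to it into one list $\Lambda(u,v)$, by writing to their last members. It also orders the receivers $I$ of its edge piece into a list $E(u,v)$, using a depth-first ordering of $G[I\cup\{h(v)\}]$ in which $h(v)$ is last, and tells them their successors. It then multicasts the ends of both lists.

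5. Define $\mathrm{list}(x)=x$ for a landmark $x$. For any other $u\in V_*$, let $\mathrm{list}(u)$ be the concatenation of
$$E(u,v),\ \mathrm{list}(v),\ \Lambda(u,v)$$
over the children $v$ of $u$ in $G_*$, taken in the order of $f(v)$. The successors in $\mathrm{list}(s)$ that are still missing can be read off from the multicasts. Finally, each receiver fetches the record of its successor and computes $\hat\alpha$.

### 3.2 An algorithm for bounded degree

Algorithm SG builds the trees $G_j$ one after another, and sends only $\tilde O(\Delta)$ transcripts over any link. In phase $j$, the receivers in $S_{j+1}\setminus S_j$ are the *newcomers*. Parents, children and levels refer to $G_j$ unless we say otherwise.

Let $v\in V_j$ have parent $u$. The *branch* of $v$ is $\mathrm{Br}(v)=D(w)$, where $w$ is the child of $u$ in $G$ on the way to $v$. The branch of $s$ contains all receivers. The vertices whose branches contain a newcomer $x$ form a path starting at $s$, and the lowest of them is the *home* of $x$. A newcomer with home $v$ lies in the edge piece above $v$ or in a pendant piece at $v$.

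Let $Y_v$ be the bitwise OR of the transcripts of $D(v)\cap S_j$. If $u\neq s$, the *signature* $\sigma(v)$ lists the first $K$ probes $t$ with
$$Y_u(t)=1\quad\text{and}\quad Y_v(t)=0 .$$
If $u=s$, the signature is empty. A receiver *passes* $v$ if it lost every probe in $\sigma(v)$, and otherwise it *fails* $v$. We will show that only receivers in $\mathrm{Br}(v)$ pass, and that few newcomers in $\mathrm{Br}(v)$ fail. So signatures bring a newcomer close to its home, and its transcript is needed only for the last few steps.

The *name* of $v$ consists of the addresses and ranks of $f(v)$ and $h(v)$; the source has a special name. The *top vertices* of phase $j$ are those of $V_{\min(j,J/2)}$, and they form the *top tree*. The *cell* of a top vertex $u$ consists of $u$ and the other vertices of $G_j$ that are not top and whose lowest top ancestor is $u$. At the start of the phase, the keeper of each $v\in V_j$ knows the names of $v$, its parent, its children and the top vertex of its cell.

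Let $j_0$ be the least $j$ with $2^jn/N>2L$. Since $n/k>\sqrt n/2>2L$, we have $j_0\le J/2$. The members of $S_{j_0}$ multicast their records, which sets up $G_{j_0}$. Phases $j=j_0,\dots,J-1$ then run as follows.

1. *Signatures.* The keeper of each $v\ne s$ starts with its own transcript. For $H$ rounds, it sends its current vector to the keeper of the parent and ORs in the vectors from the children. In the first round it sends its whole record. It then sends the result to the keepers of the children. Lemma 9 shows that the result is $Y_v$, so $h(v)$ can compute $\sigma(v)$.

2. *Directory.* The *entry* of $v$ consists of its name, its parent's name and $\sigma(v)$. Entries of top vertices are multicast. Every other entry is sent to the keeper of the top vertex of its cell.

3. *Search.* A newcomer $x$ descends the top tree from $s$ for as long as it passes some child there. Suppose it stops at $u$. If $j\le J/2$, the search ends at $u$. Otherwise $x$ contacts $h(u)$, which lets $R$ be the cell of $u$ and repeats the following while $|R|>1$.

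   It picks the edge that splits $R$ most evenly, and sends $x$ the signature of the lower end of that edge. It keeps the lower part of $R$ if $x$ passes, and the upper part if $x$ fails.

   It then tells $x$ the remaining vertex.

4. *Walk.* The newcomer sends its record to the keeper of the vertex where its search ended. A keeper $h(v)$ holding the record forwards it to $h(c)$ if $x\in\mathrm{Br}(c)$ for a child $c$ of $v$. This condition means that $x\wedge h(c)$ is strictly below $v$, which $h(v)$ can decide from the records of its children's keepers. So the record stops at the home of $x$.

5. *Update.* Let $I$ be the set of newcomers with home $v$. Let $Z$ consist of the keepers of the children of $v$, or of $v$ itself if $v$ is a receiver. From $G[I\cup Z]$, the keeper $h(v)$ reads off the vertices of $G_{j+1}$ in the edge piece above $v$ and in the pendant pieces at $v$.

   It can also name these vertices. A new router has at most one child with descendants in $S_j$. That child, if it exists, has first receiver $f(v)$ and precedes the other children, whose first receivers are in $I$. In particular the keepers of the new vertices are in $I$.

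   The keeper $h(v)$ sends them their neighbours and cells. It also tells the keeper of the old parent of $v$ which vertex now takes the place of $v$ as its child.

After the last phase, the keepers hold all of $G$. To thread it, order the children of every router by $f$. For consecutive children $c,c'$ of $v$, the keeper $h(v)$ sends the address of $f(c')$ to $h(c)$. This address is handed down along last children until it reaches a receiver, which takes it as its successor. Each receiver then fetches the record of its successor and computes $\hat\alpha$.

## 4 Analytical Results

We begin with the lower bounds. In them the number of probes is arbitrary, $n$ is sufficiently large, and the success probability is at least $2/3$. We may assume that no host sends a unicast to itself.

### 4.1 Lower bounds for a single cut

Two receivers on the same side of a link can talk without using that link, but first one of them has to find the other. We show that $B$ bits on each link allow only about $B^2$ receivers to do so. Counting the addresses that are transmitted would not suffice, because addresses can be guessed, encoded, or deduced from silence.

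Let $M=D(v)$, and let $e$ be the link into $v$. Each leaf $i\in M$ has two *candidate* addresses $x_i^0,x_i^1$, all distinct, and is given $x_i^{b_i}$. The $b_i$ are independent uniform bits. The other candidate is either unused or given to a leaf outside $M$. We fix all transcripts, coins and other inputs, attaching them to positions in the tree. The actions of a member of $M$ are then a function of its leaf, its address and the packets it has received. We extend this function to impossible histories by silence.

A *call* is a unicast from a member of $M$ to a candidate address of another member. It is a *hit* if that member has this address, and a *miss* otherwise. A member is *active* if it sends or receives a hit.

The *public record* of a run lists all multicasts and all unicasts entering $M$ from outside, omitting the final round. All these packets cross $e$. A run is *$(B,Q)$-light* if its public record has at most $B$ bits, there are at most $Q$ misses, and no member receives more than $Q$ hits.

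**Lemma 3** *For integers $B\ge0$ and $Q\ge1$, the probability that the run is $(B,Q)$-light and has at least $1608\,Q(B+Q+5)$ active members is at most $1/50$.*

**Proof:** Let $z=8(B+Q+5)$, and fix a possible public record $\pi$ of at most $B$ bits. In the *replay* of $\pi$, only the members of $M$ are run. A member receives the multicasts in $\pi$, the unicasts in $\pi$ addressed to it, and the hits sent to it. All other packets sent by members are discarded.

The replay is defined for every $b$. If the real run has public record $\pi$, then by induction on the rounds the members send the same packets in both. We will show that, for uniform $b$, the probability is at most $2e^{-z/8}$ that the replay has at most $Q$ misses, at most $Q$ hits to each member, and at least $201zQ$ active members. There are fewer than $2^{B+1}$ records, and $2^{B+2}e^{-z/8}\le4e^{-6}<1/50$, so this proves the lemma.

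The *solo run* $(i,\beta)$ is what leaf $i$ does with address $x_i^\beta$ when it receives only packets of $\pi$. Let $\tau_i$ be the first round in which either solo run of $i$ makes a call, or $\infty$ if there is none. Let $F=\{i:\tau_i<\infty\}$. For $i\in F$, choose $\beta_i$ and an address $y_i$ such that the solo run $(i,\beta_i)$ calls $y_i$ in round $\tau_i$. The *target* of $i$ is the member that has $y_i$ as a candidate. None of these objects depends on $b$.

Say that $i$ is *woken* if, in the replay, it receives a hit in a round before $\tau_i$. A member that is not woken sends exactly as in its solo run up to and including round $\tau_i$. Therefore:

* every active member is woken or belongs to $F$;
* a member $i\in F$ that is not woken and has $b_i=\beta_i$ calls $y_i$.

*Few members are woken.* We expose the bits as the replay proceeds. At the start of round $r$, expose $b_i$ for every $i$ with $\tau_i=r$. Then go through the calls of the round one by one. Whenever a call goes to a candidate of an unexposed member, expose that member's bit, and count the call as a *trial*.

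A member that is unexposed when the packets of round $r$ are sent has $\tau_i>r$ and has received no hit. It therefore makes no call, whatever its bit is. So the calls of each round are determined by bits already exposed, and every trial is a miss with probability $1/2$ given the past. Each woken member was exposed by a trial. If there are $z$ woken members and at most $Q$ misses, then the first $z$ trials contain at most $z/4$ misses. This has probability at most $e^{-z/8}$.

From now on, consider replays with fewer than $z$ woken members, at most $Q$ misses, and at most $Q$ hits to each member. There are three cases, and $\pi$ alone decides which one holds.

*Case 1: there are at least $48z$ distinct targets.* For each target, choose one member of $F$ that has this target. The resulting arcs form a loopless digraph with in-degrees and out-degrees at most $1$. It contains $16z$ vertex-disjoint arcs. For such an arc $(i,i')$, the event that $b_i=\beta_i$ and $y_i$ is not the address of $i'$ has probability $1/4$, and these events are independent. More than $2z$ of them occur, except with probability $e^{-z/2}$. Each one produces a miss unless $i$ is woken. This gives more than $z>Q$ misses, which is excluded.

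*Case 2: there are fewer than $48z$ targets, and $|F|\ge200zQ$.* Except with probability $e^{-|F|/8}$, more than $50zQ$ members of $F$ have $b_i=\beta_i$. Each of them is woken, makes a miss, or hits a target. But these three possibilities account for fewer than $z+Q+48zQ\le50zQ$ members.

*Case 3: $|F|<200zQ$.* Then fewer than $z+200zQ\le 201zQ$ members are active.

In every case the total exceptional probability is at most $2e^{-z/8}$. ■

### 4.2 Lower bounds for general trees

**Theorem 4** *Let $G$ be any tree with any link weights. Suppose that a protocol threads $G$ with congestion $B$, where every host may be told $G$, its own position, and the transcript at every leaf.*

*(i) If $\lambda\ge4\log_2n$, then $B=\Omega(\sqrt{n\log n})$. This holds even if only access links count towards the congestion.*

*(ii) Suppose instead that the set of addresses is fixed and known to all hosts, so that only its assignment to the leaves is unknown. If $G$ has a vertex with $m$ receivers below it, where $\lambda\le m\le n/2$, then $B=\Omega(\sqrt{m\log n})$. In particular $B=\Omega(\sqrt{n\log n})$ if $\Delta=O(1)$.*

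**Proof:** Add a final round in which every receiver sends an empty packet to its successor. In a successful run, each link that counts now carries at most $Q=\lfloor B/\lambda\rfloor+2$ packets. Also, all but at most one member of $M=D(v)$ send a hit, because $M$ is an interval.

For (i), let $M$ be the set of all receivers, so that $m=n$ and $e$ is the access link of the source. We may assume $B\le n$. Draw the address of the source and the $2n$ candidates uniformly without replacement. Given the addresses in use, the $n$ unused candidates form a uniform subset of the remaining addresses, independent of the run. In a successful run the receivers send at most $n^2$ packets before the final round, and the final round has no miss. So the probability of a successful run with a miss is at most $n^3/(2^\lambda-n-1)\le2/n$. Every other successful run is $(B,Q)$-light.

For (ii), let $M$ be the given set of $m$ receivers. Pair each $i\in M$ with a different leaf outside $M$. Give each pair two of the addresses, and let $b_i$ decide which of them goes to $i$. Every miss crosses $e$, so every successful run is $(B,Q)$-light.

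In both cases, with probability more than $1/50$ the run is light and has at least $m-1$ active members. Applying Lemma 3 for each value of the randomness other than $b$ gives
$$m-1<1608\,Q(B+Q+5)=O\big((B/\lambda+1)(B+1)\big).$$
Since $m\ge\lambda\ge\log_2 n$, this implies $B=\Omega(\sqrt{m\lambda})$.

Finally, take the lowest vertex with more than $n/2$ receivers below it. Its largest child has between $n/(2\Delta)$ and $n/2$ receivers below it, which gives the last claim. ■

The same obstacle applies to collecting feedback. In the *parity problem*, each receiver holds a bit and the source must output the sum of the bits modulo 2.

**Theorem 5** *Both parts of Theorem 4 hold for the parity problem. Moreover, if the hosts have no transcripts and no other information about their positions, then on every tree with $\Delta=O(1)$ parity requires congestion $\Omega(n\log n)$, even when the set of addresses is known.*

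**Proof:** A *speaker* is a receiver that sends a packet which another host receives. Give independent uniform bits to a set $M$ of $m$ receivers, give $0$ to the others, and fix everything else.

The list of delivered packets determines the output. Each host's consistency with a given list depends only on its own bit, so the inputs producing that list form a subcube. Unless the subcube is a single point, the output is wrong on half of it.

If it is a single point, then the input is determined by the set of speakers in $M$ and their bits, because these suffice to simulate all delivered packets. So at most $\sum_{i\le m/10}\binom mi2^i\le2^{0.6m}$ such inputs have at most $m/10$ speakers in $M$. Hence, with probability at least $2/3-1/2-2^{-0.4m}\ge1/7$, the congestion is at most $B$ and $M$ contains more than $m/10$ speakers.

Choose $M$ and the addresses as in Theorem 4. A speaker in $M$ that is not active sends a packet across $e$, so at least $m/10-B/\lambda$ members are active. Since $1/7>1/50+2/n$, Lemma 3 gives the same bounds as before.

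For the last claim, let $M$ be the set of all receivers. Attach bits and coins to addresses, and assign the addresses to the leaves uniformly at random. The list of packets is now independent of the assignment. Fix a list with more than $n/10$ speakers.

If $n/20$ of them multicast or write to the source, the access link of the source carries $\Omega(n)$ packets. Otherwise, for each of at least $n/20$ speakers choose a receiver to which it writes. A loopless digraph of out-degree at most $1$ is 3-colourable. So there is a set of at least $n/60$ of these speakers that contains none of their chosen recipients.

Let $e$ be a link with at least $m'\ge n/(2\Delta)$ receivers on each side, and keep $\lfloor m'/60\rfloor$ speakers from this set. Place their recipients first, and then place these speakers one at a time. At least $m'/2$ leaves remain free on each side of $e$. Hence each speaker lands opposite its recipient with conditional probability at least $1/(4\Delta)$. With probability $1-o(1)$, the link $e$ therefore carries $\Omega(n)$ packets. Each packet has at least $\log_2n$ bits. ■

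Next we show that the term $T$ cannot be removed by sending more probes and coding the transcripts cleverly. We use the following consequence of [9, inequality (10), from Theorems 4 and 5].

> Alice and Bob hold arbitrarily long strings of unbiased bits. Different coordinates are independent, and corresponding bits have correlation $\rho$. If an interactive randomized protocol exchanges at most $c$ bits, then the Kullback–Leibler divergence, in bits, of its transcript under correlation $\rho$ from its transcript under correlation $0$ is at most $\rho^2c$.

**Theorem 6** *Let $\epsilon\le1/(4\log_2n)$. A protocol that threads every binary $(\epsilon,1/4)$-tree with $n$ receivers has congestion $B=\Omega(\epsilon^{-2})$.*

**Proof:** Take a balanced binary tree with $n-2$ leaves and all weights $1-\epsilon$. Every vertex has $A\ge1/2$. Turn one leaf $u$ into a router with three receivers $a,b,c$ below it, in one of three ways.

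* In $G^{(1)}$, a link of weight $1-\epsilon$ leads from $u$ to the parent of $a$ and $b$. Their links have weight $1/(2(1-\epsilon))$. The link from $u$ to $c$ has weight $1/2$.
* $G^{(2)}$ is the same with $b$ and $c$ exchanged.
* In $G^{(0)}$, which is used only for comparison, all three are joined to $u$ by links of weight $1/2$.

The first two are binary $(\epsilon,1/4)$-trees. Let $\xi_x$ record, for each probe, whether the path from $u$ to $x$ would pass it. These bits are unbiased. In $G^{(1)}$, the strings $\xi_a$ and $\xi_b$ have correlation $\rho=\epsilon/(1-\epsilon)$, and $\xi_c$ is independent of both. In $G^{(0)}$ all three are independent.

Let $\mathcal E$ be the event that the access link of $a$ has load at most $B$, and that one of $a,b$ names the other as its successor with an estimate below $e^{-\epsilon/2}A(u)$. Success implies $\mathcal E$ in $G^{(1)}$ and excludes it in $G^{(2)}$. So $\Pr_1(\mathcal E)-\Pr_2(\mathcal E)\ge1/3$.

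Give $\xi_a$ to Alice and $\xi_b,\xi_c$ to Bob, and make the states of all links not below $u$ public. Alice simulates $a$, and Bob simulates all other hosts. Each announces the next round in which it would send a packet across the access link of $a$ if it heard nothing further. The packets of the earlier round are exchanged, and this is repeated until neither would send or the load would exceed $B$.

An announcement is no longer than a header. If a header alone exceeds $B$ bits, each party just says whether it would ever send. So $O(B+1)$ bits suffice to decide $\mathcal E$ and to write the answer in the transcript.

Condition on the public link states, and treat $\xi_c$ as private randomness of Bob. The quoted bound and Pinsker's inequality give $|\Pr_1(\mathcal E)-\Pr_0(\mathcal E)|=O(\rho\sqrt{B+1})$. Exchanging the roles of $b$ and $c$ gives the same bound for $G^{(2)}$. Hence $B=\Omega(\epsilon^{-2})$. ■

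### 4.3 Upper bounds for algorithm LM

Fix a depth-first ordering of $G$ that does not depend on the ranks. Call a set of receivers *basic* if it is an interval of this ordering or has the form $\{x\in D(v):X_x(t)=1\}$. The following sampling lemma is proved in the Appendix.

**Lemma 7** *With probability at least $1-\delta/4$, the following hold for all $j<J$.*

*(i) A basic set disjoint from $S_j$ has at most $2LN/2^j$ members, and at most $9L$ members in $S_{j+1}$.*

*(ii) $S_{j_0}$ is nonempty, $|S_{j_0}|=O(L)$, and $|S_*|=O(k)$.*

*(iii) For $j\ge j_0$, a $j$-piece has $O(L)$ receivers in $S_{j+1}$. A $*$-piece has $O(Lk)$ receivers in all.*

**Theorem 8** *Algorithm LM threads every $(\epsilon,q)$-tree with probability at least $1-\delta$, in $O(\log^2n)$ rounds and with congestion $O(L^2T\sqrt n)$.*

**Proof:** Assume the conclusions of Lemmas 1 and 7.

*Correctness.* We claim that at the start of iteration $i$ of step 3, a receiver is open exactly when its piece has no receiver of slot at most $2^{i-1}$. This holds for $i=1$, because slot $1$ consists of the landmarks. In iteration $i$, every open receiver of $C(u)$ is compared with every team member at $u$. So a piece containing a team member is closed entirely, and all its records go to its first receiver. Other open pieces are unaffected. This proves the claim, and shows that all pieces are eventually closed.

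In $\mathrm{list}(s)$, the set $D(w)$ is an interval by construction if $w\in V_*$ or if $w$ has no landmark below it. Any other $w$ is interior to the path of an edge $(u,v)$ of $G_*$. Then $D(w)$ consists of a suffix of $E(u,v)$ followed by $\mathrm{list}(v)$. So the ordering is depth-first. Each of the $J/2$ iterations takes $O(\log n)$ rounds.

*Sizes.* Fix a router $u\in V_*$ and write $d=d(u)=O(k)$. The set $C(u)$ is a union of at most $d+1$ intervals without landmarks, so $|C(u)|=O(Lkd)$. By the tail bound (1) in the Appendix, every block has $O(Lk)$ records.

For iteration $i$, condition on the set of receivers with slot at most $2^{i-1}$. This determines $U$. The slots of its members are independent and uniform over $k-2^{i-1}\ge k/2$ values. By (1),
$$\frac{|U|}{2k}-L\le|W_a|\le\frac{4|U|}{k}+L .$$
Hence $|W_a|=O(Ld)$, and $|U|/|W_a|=O(Lk)$ whenever $W_a$ is nonempty. These bounds and the bounds on blocks fail with total probability at most $\delta/4$. The greedy assignment gives a team member at most $|U|/|W_a|$ open records plus one block, which is $O(Lk)$ records.

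*Load.* We measure traffic in units of $O(T)$ bits, enough for a record and a header. Every unicast in steps 2–4 is associated with a vertex $u$, and its endpoints are agents of $u$ or receivers in pieces directly below $u$. Its route is contained in the union of the paths from its two endpoints to $u$. Charge it to both endpoints.

For a receiver, the path to $u$ stays in its piece. For the agent $h(v)$, it consists of $P(v)$ and the path from $v$ to $u$. By Lemma 2, a link therefore carries only the charges of the receivers of one piece and of at most two agents. Here a host that is an agent for two edges is counted separately for each.

An agent handles $O(Lk)$ units in steps 2 and 4. In one iteration of step 3, it exchanges $O(d)$ counts, $O(k)$ addresses and $O(Lk)$ units for its own block. It is also captain of at most $\lceil k/d\rceil$ teams, each of which costs $O(Ld)$ units. Over all iterations its charge is $O(L^2k)$.

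The receivers of a piece handle $O(Lk)$ units in all in steps 2, 3(e) and 4. A pendant piece supplies team members only in the iteration $i$ in which it is closed. It is then disjoint from $S_{J/2+i-1}$, so by Lemma 7(i) it supplies at most $9L$ of them. Each one handles $O(Lk)$ block records, $O(Ld)$ team records and $O(d)$ other packets, each a bounded number of times. So the charge of a piece is also $O(L^2k)$.

The multicasts add $O(k)$ units, and step 5 adds $O(1)$ by Observation 1. ■

### 4.4 Upper bounds for algorithm SG

**Lemma 9** *Outside an event of probability $\delta/4$, the conclusions of Lemma 7 imply the following in every phase $j$ and for every $v\in V_j\setminus\{s\}$.*

*(i) The signature $\sigma(v)$ exists, and every receiver that passes $v$ lies in $\mathrm{Br}(v)$.*

*(ii) At most $9KL$ newcomers in $\mathrm{Br}(v)$ fail $v$.*

*(iii) $Y_v$ is the OR of the transcripts of the keepers of the vertices at most $H$ levels below $v$, including $v$.*

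*(iv) If a newcomer in $\mathrm{Br}(v)$ fails $v$, its home is fewer than $H$ levels below $v$.*

**Proof:** Condition on the ranks, which determine the trees $G_j$ and their keepers.

(i) Let $u$ be the parent of $v$. The claim is trivial if $u=s$. Otherwise write $\mathrm{Br}(v)=D(w)$, and let $\Gamma$ consist of the link $(u,w)$ and all links below it. For a single probe, the event $\{Y_u=1,\ Y_v=0\}$ is the intersection of two events:

* $\mathcal F$: some member of $S_j\cap(D(u)\setminus D(w))$ receives the probe;
* $\mathcal F'$: no member of $S_j\cap D(w)$ is joined to $u$ by links that would pass the probe.

The event $\mathcal F$ is increasing, depends only on links outside $\Gamma$, and has probability at least $q$. The event $\mathcal F'$ depends only on $\Gamma$ and has probability at least $\epsilon$. So the expected number of probes satisfying both is at least $q\epsilon T\ge2K$. At least $K$ such probes exist, except with probability $e^{-K/4}$.

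Let $x\notin D(w)$. The event that $x$ receives the probe is increasing and does not depend on $\Gamma$. By Harris's inequality [10], increasing events under a product measure are nonnegatively correlated. Thus
$$\Pr(x\text{ receives}\mid\mathcal F\cap\mathcal F')=\Pr(x\text{ receives}\mid\mathcal F)\ge q .$$
The probes remain independent after conditioning on which of them satisfy $\mathcal F\cap\mathcal F'$. So $x$ passes $v$ with probability at most $(1-q)^K$. A union bound over $j$, $v$ and $x$ proves (i).

(ii) For each $t\in\sigma(v)$, the basic set $\{x\in\mathrm{Br}(v):X_x(t)=1\}$ is disjoint from $S_j$, because $Y_v(t)=0$. By Lemma 7(i) it contains at most $9L$ newcomers. Sum over the $K$ probes of the signature.

For (iii) and (iv), let $x\in D(v)$ be a receiver such that the path from $v$ to $x$ contains at least $H$ routers of $V_j$. Let $v=v_1,\dots,v_H$ be the first $H$ of them. Each $v_i$ has a child $c_i$ with $x\notin\mathrm{Br}(c_i)$. The paths from $v_i$ to $h(c_i)$ share no link with each other or with the path from $s$ to $x$. Each passes a probe with probability at least $q$. So the probability that a given probe reaches $x$ but none of the $h(c_i)$ is at most $(1-q)^H\le e^{-L}$.

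By a union bound over $j$, $v$, $x$ and the probes, we may assume that this never happens. Every probe received by such an $x$ is then also received by the keeper of a vertex at most $H$ levels below $v$.

(iii) A member of $S_j\cap D(v)$ is either covered by the last statement or is itself within $H$ levels of $v$. Conversely, all the keepers in question belong to $S_j\cap D(v)$.

(iv) If the home of $x$ is at least $H$ levels below $v$, then the statement covers $x$. Every probe received by $x$ then has $Y_v=1$, so $x$ passes $v$. ■

**Theorem 10** *Algorithm SG threads every $(\epsilon,q)$-tree with probability at least $1-\delta$, in $\tilde O(\Delta)$ rounds and with congestion $\tilde O(\Delta^2\sqrt n+\Delta T)$.*

**Proof:** Assume the conclusions of Lemmas 1, 7 and 9. There are $O(L)$ phases, so it suffices to analyze one phase and the final threading.

*Correctness and rounds.* Step 1 is correct by Lemma 9(iii). The search maintains the following invariant: $R$ is connected, $x$ lies in the branch of the highest vertex of $R$, and $x$ has failed every vertex outside $R$ whose parent is in $R$.

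The invariant holds for the cell of $u$. Indeed $x\in\mathrm{Br}(u)$ by Lemma 9(i), and the vertices just below the cell are the children of $u$ in the top tree, which $x$ has failed. Each test preserves the invariant, again by Lemma 9(i). A tree with $r\ge2$ vertices and degree at most $\Delta+1$ has an edge with at least $(r-1)/(\Delta+1)$ vertices on each side. So the search ends after $O(\Delta\log n)$ tests.

It ends at a vertex whose branch contains $x$ and all of whose children $x$ has failed. The walk therefore reaches the home of $x$. If the walk moves at all, its first step enters a vertex $v$ that $x$ has failed although $x\in\mathrm{Br}(v)$. By Lemma 9(iv), the walk has at most $H$ steps.

Each $j$-piece is treated in step 5 by exactly one keeper, which holds the records of all its newcomers. So step 5 produces $G_{j+1}$.

*Load from steps 1, 4 and 5.* A packet between the keepers of the two ends of an edge $(u,v)$ of $G_j$ stays within $P(u)$, $P(v)$ and the path from $u$ to $v$. By Lemma 2, a link serves at most $\Delta+2$ edges in this way.

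Step 1 sends $O(H)$ vectors along each edge. Suppose a record walks along $(u,v)$. Then its owner has failed $v$ or one of the $H-1$ nearest ancestors of $v$, while lying in the branch of that vertex. By Lemma 9(ii), there are at most $9KLH$ such records. So step 1 and the walks put $\tilde O(\Delta T)$ bits on each link. The same bound covers the one packet per edge in step 5.

The path from a newcomer to the keeper of its home $v$ lies in the newcomer's $j$-piece together with $P(v)$. A piece has $O(L)$ newcomers, and a vertex is the home of $O(\Delta L)$ newcomers. So each link lies on $O(\Delta L)$ of these paths. They carry the remaining packets of step 5, which contain $O(\Delta L)$ names per home. The first packet of step 4 stays within such a path and the routes of the subsequent walk. These packets add $\tilde O(\Delta T)$ bits.

*Load from steps 2 and 3.* An entry has $\tilde O(1)$ bits and there are $O(k)$ top vertices, so the multicasts cost $\tilde O(k)$. Unicasts occur only if $j>J/2$, when the top tree is $G_*$. Each *client* of a top vertex $u$, that is, a keeper filing an entry or a newcomer searching, exchanges $\tilde O(\Delta)$ bits with $h(u)$.

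Call a newcomer *stray* if its descent stopped at $u$ although it lies below a child $c$ of $u$ in $G_*$. It then lies in $\mathrm{Br}(c)$ and has failed $c$. By Lemma 9(ii), there are at most $9KL|V_*|=\tilde O(k)$ strays in the entire tree. We charge all of them to every link.

Every other client of $u$ lies in one of the at most $\Delta+1$ $*$-pieces that touch $u$. For a newcomer, this holds because it lies in $\mathrm{Br}(u)$ and below no child of $u$ in $G_*$. Now consider the keeper of a vertex $w\notin V_*$ in the cell of $u$. The vertex $w$ lies in a $*$-piece directly below $u$. If $w$ is a router, then $h(w)\notin S_*$ by Lemma 2. Since $h(w)$ is the first receiver below a child of $w$, that child has no landmark below it. So $h(w)$ lies in the same piece as $w$.

The route of such a client lies in its own $*$-piece together with $P(u)$. A link belongs to one $*$-piece, which has $O(Lk)$ receivers. It belongs to at most one path $P(u)$, which serves $O(\Delta Lk)$ such clients. Each receiver is a client $O(1)$ times in a phase. Hence these steps put $\tilde O(\Delta^2k)$ bits on each link.

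*The final threading.* When children are ordered by $f$, the interval $D(c')$ begins with $f(c')$, so the successors are correct. Each edge carries at most one address.

The value of $f$ changes at every step to a last child. So the number of rounds is bounded in terms of the number of distinct values of $f$ on the ancestors of a receiver. For each $j$, consider the values in $S_{j+1}\setminus S_j$. They all lie below the highest ancestor with such a value, and that ancestor has no descendant in $S_j$. By Lemma 7(i) there are at most $9L$ of them. Also $|S_0|=O(L)$. Hence $O(L^2)$ rounds suffice. Fetching the successors' records costs $\tilde O(T)$ bits per link, by Observation 1. ■

**Corollary 11** *Fix $\Delta\ge2$, $q\le1/4$ and $\delta=1/3$, and let $\epsilon\le1/(4\log_2n)$. The optimal worst-case congestion for threading $(\epsilon,q)$-trees with at most $\Delta$ children per router is*
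$$\tilde\Theta\big(\sqrt n+\epsilon^{-2}\big).$$
*If also $\epsilon\ge n^{-1/4}$, then on each such tree the optimal congestion for parity is $\tilde\Theta(\sqrt n)$ with loss measurements and $\Theta(n\log n)$ without measurements.*

**Proof:** The first claim follows from Theorems 4(ii), 6 and 10. The lower bounds for parity are in Theorem 5. After threading, a running parity can be passed along the thread and then to the source. By Observation 1, this adds at most three packets to each link. Without measurements, every receiver can send its bit directly to the source. ■

## 5 Discussion

We have shown that loss-based tree inference does not need any link to carry traffic proportional to the size of the group. For bounded degree, its cost has two parts that add. The part $\epsilon^{-2}$ pays for detecting weak correlations. The part $\sqrt n$ pays for letting nearby receivers find each other, and it remains when every receiver knows its exact position. Delay measurements or additional probes therefore cannot remove it.

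The upper bounds assume that unicasts follow the tree. The lower bounds assume a single multicast group and no help from routers, so they do not apply to services such as multicast restricted to a subtree.

We have not tried to optimize the logarithmic factors. A polynomial gap remains when both the degree and $1/\epsilon$ are polynomially large. In that range the optimal congestion lies between about $\sqrt n+\epsilon^{-2}$ and $\epsilon^{-2}\sqrt n$.

## A Tail bounds and sampling lemmas

Let $Z$ be a sum of independent indicators with mean $\mu$. The Chernoff bounds $\Pr(Z\ge\mu+t)\le e^{-t^2/(2\mu+t)}$ and $\Pr(Z\le\mu-t)\le e^{-t^2/(2\mu)}$ give
$$\Pr\big(\mu/2-L\le Z\le2\mu+L\big)\ge1-2e^{-L/4}.\tag{1}$$

**Proof of Lemma 1:** The mean of $F_x$ is $A(x)\ge q$, and the mean of $F_{xy}$ is $A(x)A(y)/\alpha(x,y)\ge q^2$. Each of these at most $n^2$ fractions is within a factor $e^{\epsilon/24}$ of its mean, except with probability $2\exp(-\Omega(\epsilon^2q^2T))$. The first claim follows from the choice of $T$.

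The vertices $x\wedge y$ and $x\wedge z$ lie on the path from $s$ to $x$. If they are equal, their estimates differ by a factor of at most $e^{\epsilon/4}$. Otherwise the estimate for the higher vertex is larger by a factor of at least $e^{3\epsilon/4}$. So for all $x,y\in U$ we can compute the set of $z\in U$ for which $x\wedge z$ is not above $x\wedge y$. This set is $U\cap D(x\wedge y)$, and these sets determine $G[U]$. ■

**Proof of Lemma 7:** There are at most $n^2+2nT$ basic sets, and they are independent of the ranks. Apply (1) to $|U\cap S_j|$, with $\mu=2^j|U|/N$, for every basic set $U$ and every $j$. All these bounds hold with probability at least $1-\delta/4$.

If $U\cap S_j=\emptyset$, then $\mu\le2L$. Hence $|U|\le2LN/2^j$ and $|U\cap S_{j+1}|\le2\cdot4L+L$. This proves (i).

For (ii), take $U$ to be the set of all receivers. We have $2L<\mu\le4L$ at $j=j_0$, and $\mu=n/k\le k$ at $j=J/2$. Also $L<k$, since $n>16L^2$.

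Finally, the receivers of a $j$-piece form at most two intervals, both disjoint from $S_j$. So (iii) follows from (i). ■
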